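# A SAMPLING THRESHOLD FOR RANK-ONE COLLAPSE IN STAGEWISE LEARNING OF BALANCED ORTHOGONAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three-stage population gradient flow trains a two-head Transformer on a balanced orthogonal mixture with a width that is uniform over small initialization scales $\omega$. We show how far this uniformity survives sampling. We fix $K\ge3$ components and run the attention stage by single-sample SGD with a small constant step $\eta$, stopping at a small fixed contrast. The two readout stages remain population flows. The outcome is governed by a noise clock $\tau\propto\eta\log(1/\omega)$, and we identify the limiting probability of a correct attention endpoint through a matrix Brownian motion. When $\tau$ is small, the population guarantee holds at a width independent of $\omega$. When $\tau$ is large, attention is nearly rank one with high probability at every width. The endpoint then misclassifies at least one sixth of the conflicting inputs, and the constant in any subsequent $1/t$ risk bound grows from order $K$ to order at least $K^5$. For $K=3$, permanent activation of the ReLU gates also becomes impossible. Among small constant step sizes, a correct attention endpoint therefore requires, and is attained with, $\Theta(\log^2(1/\omega))$ samples. We do not claim that collapse prevents eventual convergence of the risk.

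**Keywords:** Transformers; Stochastic gradient descent; Small initialization; Random matrix products; Lower bounds.

## 1 INTRODUCTION

A theorem about population gradient flow is often read as a theorem about SGD with a small step. On a fixed time interval this reading is justified. It needs a separate argument when the theorem is uniform in a parameter that stretches the interval.

Anonymous (2026), cited below as [A], proves a theorem of this kind. A two-head Transformer must use a context token to choose between a matching signal and a distractor. For each fixed number $K$ of components, one width suffices for every small initialization scale $\omega$, although attention training lasts a time of order $\log(1/\omega)$. This is possible because $K-1$ directions in each head grow at exactly the same rate, so their initial balance is preserved for arbitrarily long.

We ask whether one width and one small step size give the same conclusions for all small $\omega$ when attention is trained from samples. For $K\ge3$ they do not. Sampling perturbs the tied directions multiplicatively. All rows of the key and query matrices see the same samples, so width cannot average the perturbation away.

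**Contributions.** All results concern fixed $K\ge3$, a small stopping contrast, and small constant-step SGD in the attention stage only.

*The law of the attention endpoint.* We determine the limiting probability that the network classifies every input correctly when attention training stops. The approximation is uniform over all widths and all small $\omega$ (Theorem 4.1). For $K=3$ and infinite width, the limit is the probability that hyperbolic Brownian motion lies in an ideal hexagon (Theorem 4.4).

*A lower bound at every width.* When $\eta\log(1/\omega)$ is large, attention collapses onto one direction. The endpoint separation of [A] fails, the readout rate loses a factor of order $K^4$, and for $K=3$ the gates cannot all stay active (Theorem 4.2).

*A matching guarantee.* When $\eta\log(1/\omega)$ is small, endpoint separation, permanent activation and the readout rate all hold at a width independent of $\omega$ (Theorem 4.3).

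### 1.1 Related work

**Mixture classification.** Yang et al. (2025) introduced the model and the protocol, and treated $K=2$. The closest work is [A]. From it we take the Gram variables, the mean linearization, the idea of measuring errors relative to the growing scale, and the facts listed in Section 3. Both papers use population gradients. Xu et al. (2026) study online SGD for attention as the dimension grows, whereas our limit is in the initialization scale.

**SGD near saddles.** Gradient flow leaves a small initialization along a rank-one path when the leading singular value is simple (Jacot et al., 2021). Here that value is repeated, and the wide population flow keeps all $K-1$ directions. Ziyin et al. (2023) describe SGD at a noise-free saddle as a random matrix product and relate escape to the sign of a Lyapunov exponent. We use their viewpoint, but our saddle is repelling and the issue is the splitting of equal exponents.

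It is known that noise can favor low rank (Chen et al., 2023; Varre et al., 2024). Corlouer et al. (2026) and Jacobs & Burkholz (2026) study its effect on the learning of successive modes. What we add is the joint limit in step size and initialization for a softmax network, and its consequences for classification and readout training.

**Matrix diffusions.** Sadel & Virág (2016) prove diffusion limits for products of weakly perturbed matrices with eigenvalues of different moduli. The linear step of Appendix B is an elementary result of that type. Related processes appear in Norris et al. (1986) and, with depth as time, in Li et al. (2022). Our success condition is Fisher separability of a Gram matrix (Grechuk et al., 2021).

## 2 SETTINGS

### 2.1 Data distribution and notation

Let $K\ge3$, and let $c_1,\dots,c_K,v_1,\dots,v_K\in\mathbb R^d$ be orthonormal, with span $U$. Put $c_\Sigma=\sum_k c_k$ and $v_\Sigma=\sum_k v_k$. The $4K(K-1)$ equally likely types are
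$$X=[c_k,\;yv_k,\;\epsilon v_j],\qquad k\ne j,\quad y,\epsilon\in\{\pm1\},$$
with label $y$. A type is *conflicting* if $\epsilon=-y$ and *consistent* otherwise.

Write $T=I_K-\mathbf 1\mathbf 1^\top/K$ and $\operatorname{sym}M=(M+M^\top)/2$. Operators on $\mathbf 1^\perp\subset\mathbb R^K$ are viewed as $K\times K$ matrices that vanish on $\mathbf 1$. Matrix norms are Frobenius norms. The letters $A$ and $a$ denote large and small positive constants, which may change between lines.

### 2.2 Architecture and gate convention

Head $h\in\{+1,-1\}$ has factors $W_{K,h},W_{Q,h}\in\mathbb R^{m\times d}$ and a readout $w_h$. With $P_h=W_{K,h}^\top W_{Q,h}$ and a fixed bias $b>0$,
$$Z_h(X)=\sum_{i=1}^3X\operatorname{softmax}(X^\top P_hx_i),\qquad f(X)=\sum_h h\operatorname{ReLU}\big(\langle w_h,Z_h(X)\rangle+b\big).$$
The loss is $\ell(yf)=\log(1+e^{-yf})$. We restrict $P_h$ to $U$ and write $(P_h)_{CV}=(c_k^\top P_hv_j)_{k,j}$. Put $W=(w_+,w_-)$ and $\phi_X=y(Z_+(X),-Z_-(X))$.

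A gate is *active* when its ReLU argument is positive. A *trajectory* is a locally absolutely continuous solution of the gradient equation in which $\operatorname{ReLU}'(0)$ may take any value in $[0,1]$. It is *strict* if this value is always $0$, as in [A].

## 3 THREE-STAGE TRAINING ALGORITHM

The readouts start at zero, and the factor entries are independent $\mathcal N(0,\omega^2/m)$. Define the contrast
$$z=\frac{\operatorname{tr}\big(T(P_+-P_-)_{CV}\big)}{2(K-1)}.$$

**Algorithm 1: Staged training with sampled attention updates**

1. Train the readouts by population gradient flow for time $T_1$.
2. Train the factors by SGD with step $\eta$, drawing one fresh uniform conflicting type per step. Stop at the first step $n_*$ with $z\ge c_0$.
3. Train the readouts by population gradient flow. Let $R_3(t)$ be the risk after time $t$ in this stage.

We say that the *endpoint succeeds* if $n_*<\infty$ and $yf(X)>0$ for every type at the end of Stage 2.

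**Stage clocks.** As in [A], take $T_1>T_0=K[b/2+(e^{2b}-1)/4]$ and define $\mu>0$ by $T_1-T_0=4K[\mu+e^{2b}(e^{5\mu}-1)/5]$. Set
$$\beta=\frac b2+2\mu,\qquad \overline W=(\mu c_\Sigma+\beta v_\Sigma,\;\mu c_\Sigma-\beta v_\Sigma),\qquad \alpha=\frac{\mu}{9(K-1)}.$$
The *reference* is the Stage 2 population flow with readouts $\overline W$, started from joint key–query Gram matrices $\omega^2I$. In [A], Stage 2 ends when the reference reaches contrast $c_0$. We use the network's own contrast, so our lower bounds do not come from a mistimed stop. The *noise clock* is
$$\tau=(K-1)^2\alpha\,\eta\log(1/\omega).\tag{1}$$

**Results used from [A].** The following facts are deterministic and hold at every width.

- **(F1)** If the initial scores are small enough, Stage 1 has a unique strict trajectory, and its endpoint satisfies $\|W^1-\overline W\|\le A\max_h\|P_h(0)\|$ (Lemma A.3 and Appendix B there). We use this trajectory.
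- **(F2)** For each sufficiently small $c_0$ there is $r_{\rm read}>0$ with the following property. Suppose the features and readouts entering Stage 3 are within $r_{\rm read}$ of the reference endpoint for a sufficiently small $\omega$. Then Stage 3 has a unique strict trajectory, all gates are active from some time on, and $\lim_t tR_3(t)\le162K/c_0^2$ (Appendices E.3, E.9 and G there).
- **(F3)** On separable features, linear logistic gradient flow from any starting point satisfies $W(t)/\log t\to\theta_{\rm mm}$, the minimum-norm vector with all margins at least one (Lemma E.1 there; see also Soudry et al., 2018).

## 4 MAIN RESULTS

Throughout, $(K,b,T_1)$ is fixed, and all constants may depend on it.

### 4.1 The law of the attention endpoint

For $k\ne j$, define the operator
$$\xi_{kj}=\operatorname{sym}\big(Te_k(e_k-e_j)^\top\big)-\frac{T}{K-1}$$
on $\mathbf 1^\perp$. Given independent standard Brownian motions $B^{kj}$, let $G$ solve the Itô equation
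$$dG_t=dB_t\,G_t,\qquad G_0=I,\qquad B_t=\frac{1}{\sqrt{K(K-1)}}\sum_{k\ne j}\xi_{kj}B_t^{kj}.\tag{2}$$
Let $\Sigma_m$ be the average of $gg^\top$ over $2m$ independent standard Gaussian vectors $g\in\mathbf 1^\perp$, independent of $G$. Put $\Sigma_\infty=I$. Let $S_{m,t}$ be $G_t\Sigma_mG_t^\top$ rescaled to have trace $K-1$. Define
$$\operatorname{gap}(S)=\min_{k\ne j}(S_{kk}-S_{kj}),\qquad p_m(t)=\Pr\{\operatorname{gap}(S_{m,t})>0\}.$$

**Theorem 4.1 (Endpoint law).** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For each $0<c_0\le c_\delta$ there are $\eta_0,\omega_0>0$ such that*
$$\big|\Pr\{\text{the endpoint succeeds}\}-p_m(\tau)\big|\le\delta$$
*for all $\eta\le\eta_0$, $\omega\le\omega_0$ and $m\ge1$. Moreover, $p_m(t)\to1$ as $(m,t)\to(\infty,0)$, and $\sup_mp_m(t)\to0$ as $t\to\infty$.*

No lower bound on $\omega$ in terms of $\eta$ is assumed. In particular, the theorem covers $\omega\to0$ at a fixed step size.

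### 4.2 Collapse at every width

**Theorem 4.2 (Rank-one collapse and its cost).** *For every $\delta\in(0,1)$ there are $c_\delta,\tau_\delta>0$ with the following property. For each $0<c_0\le c_\delta$ there is $\eta_0>0$ such that, whenever $\eta\le\eta_0$, $\tau\ge\tau_\delta$ and $m\ge1$, with probability at least $1-\delta$ Stage 2 stops and all of the following hold.*

*(i) There are $g\in\mathbf 1^\perp$ with $\|g\|^2=K-1$, and weights $\nu_\pm\ge0$ summing to one, such that*
$$\left\|P_h-2hc_0\nu_h\begin{pmatrix}0&gg^\top\\0&0\end{pmatrix}\right\|\le\delta c_0,\qquad h=\pm1.\tag{3}$$

*(ii) The endpoint misclassifies at least $2\lfloor(K-1)^2/4\rfloor$ conflicting types, which is at least one sixth of them. On these types the separator $(c_\Sigma,c_\Sigma)$ of [A] has negative margin.*

*(iii) Every global Stage 3 trajectory satisfies*
$$\limsup_{t\to\infty}\;tR_3(t)\ge\frac{K^5}{3200\,c_0^2}.$$

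*(iv) If $K=3$, no global Stage 3 trajectory keeps all gates active from some time on.*

Parts (ii) and (iv) negate the separation and permanent-activation conclusions of [A, Theorem 4.1]. Part (iii) should be compared with the bound $162K/c_0^2$ in (F2). The ratio has order $K^4$, and with our unoptimized constants it exceeds one for $K\ge27$.

### 4.3 A matching guarantee

**Theorem 4.3 (Learning below the threshold).** *For each sufficiently small $c_0$ there is $A_0$ with the following property. For every $\delta\in(0,1)$ there are $\tau_0,\omega_0>0$ such that, if*
$$m\ge A_0\log(2/\delta),\qquad\omega\le\omega_0,\qquad\tau\le\tau_0,$$
*then with probability at least $1-\delta$ the endpoint succeeds, the conclusions of (F2) hold, and*
$$n_*\le\frac{2(K-1)^2\log^2(1/\omega)}{\tau}.$$

**Quantifiers and sample size.** One SGD step multiplies the factor norms by at most $1+A\eta$. Hence $n_*\ge a\log^2(1/\omega)/\tau$ with probability tending to one as $\omega\to0$. By Theorem 4.2, a step size $\eta\le\eta_0$ whose endpoint succeeds with probability above $\delta$ must have $\tau<\tau_\delta$. It therefore uses $\Omega(\log^2(1/\omega))$ samples, whatever the width. Theorem 4.3 with $\tau=\tau_0$ attains this order.

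### 4.4 Three components and the hyperbolic plane

**Theorem 4.4 (Explicit law for $K=3$).** *Let $K=3$. On the hyperbolic plane of curvature $-1$, start Brownian motion with generator $\frac13\Delta_{\mathbb H^2}$ at the center of a regular ideal hexagon. Then $p_\infty(t)$ is the probability that it lies in the hexagon at time $t$. For every $m$ and every $t>0$,*
$$p_m(t)\le\frac3t\,e^{-t/12}.$$

At $K=2$, the space $\mathbf 1^\perp$ is a line and every $\xi_{kj}$ vanishes. The obstruction thus arises exactly in the range of $K$ that [A] adds to Yang et al. (2025).

## 5 PROOF OUTLINE

Near zero scores, SGD multiplies the factors by independent symmetric matrices. On the fastest-growing space of either head, a sample with indices $(k,j)$ acts as
$$(1+\eta\alpha)I+\frac{\eta\mu}{9}\,\xi_{kj}.$$
Escape takes about $\log(1/\omega)/(\eta\alpha)$ steps. Multiplying this count by $(\eta\mu/9)^2$ gives the clock (1). Appendices A and B prove the resulting diffusion limit for bounded $\tau$, accounting for the slower directions and the softmax nonlinearity.

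For arbitrarily small $\omega$, the run is long enough that unlikely sample sequences occur, and we cannot assume that the state stays near the fastest-growing space. Appendix C shows that the noise itself returns the state to that space. It then suffices to apply the diffusion limit to a final portion of the run. Appendix D shows that (2) makes every starting matrix nearly rank one.

With scores proportional to $gg^\top$, the conflict $(k,j)$ has margin proportional to $g_k(g_k-g_j)$. This is negative when $g_k$ and $g_j$ share a sign and $|g_k|<|g_j|$. A new readout can repair these signs only through context weights $s_k$ that make $s_kg_k$ steeply increasing in $g_k$. Appendix E shows that such weights must be large. For $K=3$, the cheapest choice has a negative coordinate, which closes a gate. Appendix F assembles the theorems.

## 6 DISCUSSION AND CONCLUSION

The initialization-uniform width of [A] extends to sampled attention updates, but the step size cannot also be uniform. It must shrink like $1/\log(1/\omega)$, and extra width is no substitute.

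Our lower bounds concern the attention endpoint, the readout rate and the gates. Collapsed features can remain linearly separable, and we do not decide whether their risk tends to zero. We also do not treat step-size schedules, sampling in the readout stages, or attention training continued until the softmax saturates. The dependence of the threshold on $K$ remains open.

## REFERENCES

Anonymous. Stagewise learning of balanced orthogonal mixtures by finite-width two-head Transformers. Submitted to ICLR 2027, 2026.

I. Chavel. *Eigenvalues in Riemannian Geometry*. Academic Press, 1984.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

G. Corlouer, A. Semler, A. Strang, and A. Gietelink Oldenziel. Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks. arXiv:2604.06366, 2026.

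I. Gol'dsheid and G. Margulis. Lyapunov indices of a product of random matrices. *Russian Math. Surveys*, 44(5), 1989.

B. Grechuk, A. Gorban, and I. Tyukin. General stochastic separation theorems with optimal bounds. *Neural Networks*, 2021. arXiv:2010.05241.

L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 119, 1967.

T. Jacobs and R. Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.

A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.

M. Li, M. Nica, and D. Roy. The neural covariance SDE. NeurIPS, 2022.

J. Norris, L. C. G. Rogers, and D. Williams. Brownian motions of ellipsoids. *Trans. Amer. Math. Soc.*, 294, 1986.

C. Sadel and B. Virág. A central limit theorem for products of random matrices and GOE statistics for the Anderson model on long boxes. *Comm. Math. Phys.*, 343, 2016.

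D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

D. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

A. Varre, M. Sagitova, and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. NeurIPS, 2024.

Y. Xu, M. Sagitova, L. Zdeborová, and F. Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858, 2026.

H. Yang, Z. Wang, J. D. Lee, and Y. Liang. Transformers provably learn two-mixture of linear classification via gradient flow. ICLR, 2025.

L. Ziyin, B. Li, T. Galanti, and M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

## A LINEARIZATION AND THE ENDPOINT MAP

### A.1 The sampled Gram recursion

Let $C_h$ be the Gram matrix of the columns of $[W_{K,h}|_U\;\;W_{Q,h}|_U]$, and put $C=\operatorname{diag}(C_+,C_-)$. For a conflict $X$, define
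$$N_h=\nabla_{P_h}\ell(yf(X)),\qquad H(X;C,W)=-\operatorname{diag}_h\begin{pmatrix}0&N_h\\N_h^\top&0\end{pmatrix}.$$
With $H_n=H(X_n;C_{n-1},W)$, SGD gives exactly
$$C_n=(I+\eta H_n)\,C_{n-1}\,(I+\eta H_n).\tag{4}$$

Write $H^0(X)=H(X;0,\overline W)$. Softmax has a bounded derivative. Near $(0,\overline W)$ both conflict gates are close to $\mu+b>0$, so $H$ is smooth there. Thus, for $\|W-\overline W\|\le1$,
$$\|H\|\le A,\qquad\|H-H^0\|\le A\big(\operatorname{tr}C+\|W-\overline W\|\big).\tag{5}$$

Put $\Delta=v_k-v_j$ and $u=c_k+y\Delta$. At zero scores the softmax Jacobian is $I/3-\mathbf 1\mathbf 1^\top/9$, and $\ell'(0)=-1/2$. Hence
$$-N_h^0=\frac{hy}{6}\,\zeta_hu^\top,\qquad \zeta_h=\frac{2\mu}3c_k+h\beta(v_k+v_j)-\frac{y\mu}3\Delta.\tag{6}$$
Its mean is $h\alpha\left(\begin{smallmatrix}0&T\\-T/2&0\end{smallmatrix}\right)$. Therefore $\overline H=\mathbb EH^0$ has eigenvalues $\pm\alpha$, $\pm\alpha/2$ and $0$.

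For $x\in\mathbf 1^\perp$, let $\iota_hx$ have $x/\sqrt2$ in the key-context coordinates of head $h$, have $hx/\sqrt2$ in its query-signal coordinates, and vanish elsewhere. The $\alpha$-eigenspace $\mathcal T$ is the sum of the ranges of $\iota_+$ and $\iota_-$. Let $\Pi$ project onto $\mathcal T$, and put $\Pi^\perp=I-\Pi$ and $\Xi=H^0-\overline H$. By (6),
$$\iota_h^\top\,\Xi(X)\,\iota_h=\frac\mu9\,\xi_{kj}\qquad\text{for both heads.}\tag{7}$$

Let $\mathcal N=\bigcap_X\ker H^0(X)$ and $\mathcal V=\mathcal N^\perp$. Both spaces are invariant under every $H^0(X)$, and $\mathcal T\subset\mathcal V$.

**Lemma A.1 (Noise reaches the top space).** *For $w\in\mathcal V\cap\mathcal T^\perp$, we have $\mathbb E\|\Pi\Xi w\|^2\ge a\|w\|^2$.*

*Proof.* By compactness, it suffices to show that $w=0$ if $\Pi\Xi(X)w=0$ for all $X$. Since $\Pi\overline Hw=0$, this hypothesis says $\Pi H^0(X)w=0$. Let $w',w''$ be the key and query parts of $w$ in head $h$. By (6),
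$$\frac{2\mu}{3}\langle u,w''\rangle\,Te_k+hy\,\langle\zeta_h,w'\rangle\,(e_k-e_j)=0.$$
For $K\ge3$, the vectors $Te_k$ and $e_k-e_j$ are linearly independent. Both inner products therefore vanish, so $H^0(X)w=0$ for every $X$. Hence $w\in\mathcal N\cap\mathcal V=\{0\}$. □

### A.2 Leaving the linear regime

Let $\mathcal K$ be the compact set of matrices
$$\Gamma=4\sum_h\iota_hS_h\iota_h^\top,\qquad S_h\succeq0,\qquad\operatorname{tr}(S_++S_-)=K-1.$$
Write $S(\Gamma)=S_++S_-$. The scores of $\Gamma$ are $2h\left(\begin{smallmatrix}0&S_h\\0&0\end{smallmatrix}\right)$, so $z(\Gamma)=1$. For invertible $G$ and $\operatorname{tr}(\Pi C)>0$, let $G\cdot C$ be the element of $\mathcal K$ proportional to
$$\sum_h\iota_hG(\iota_h^\top C\iota_h)G^\top\iota_h^\top.$$
The *mean flow* is $\dot C=\mathbb E[HC+CH]$, with readouts $\overline W$.

**Lemma A.2 (Endpoint map).** *For each sufficiently small $c_0$ there is a continuous map $\Phi$ on $\mathcal K$ with $\|\Phi(\Gamma)-c_0\Gamma\|\le Ac_0^2$ and the following property. Start the mean flow at $q'\Gamma'$, where $q'\to0$ and $\Gamma'\to\Gamma\in\mathcal K$. Then it first reaches $z=c_0$ after time $O(\log(1/q'))$, transversally, at a point tending to $\Phi(\Gamma)$.*

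*Proof.* Near zero the field is $\mathcal LC+\mathcal R(C)$, where $\mathcal LC=\overline HC+C\overline H$ and $\mathcal R(0)=0$. We have $\mathcal L\Gamma=2\alpha\Gamma$, and for $s\ge0$,
$$\|e^{s\mathcal L}\|_{\rm op}\le e^{2\alpha s},\qquad\|\mathcal R(C)-\mathcal R(C')\|\le A(\|C\|+\|C'\|)\|C-C'\|.$$
Put $q(s)=e^{2\alpha s}$ and work on the half-line $q(s)\le q_{\max}$. Consider
$$C(s)=q(s)\Gamma+\int_{-\infty}^se^{(s-s')\mathcal L}\,\mathcal R(C(s'))\,ds'.$$
Use the norm $\sup_s\|C(s)\|/q(s)$. On the unit ball around $q\Gamma$, the integral has norm and Lipschitz constant at most $Aq_{\max}$. For a small fixed $q_{\max}$, there is thus a unique solution $C^\Gamma$ in that ball, continuous in $\Gamma$. It satisfies
$$C^\Gamma=q\Gamma+O(q^2),\qquad\frac{d}{ds}z(C^\Gamma)=2\alpha q+O(q^2)>0.$$
For $c_0\le q_{\max}/4$, let $\Phi(\Gamma)$ be the point of this path with $z=c_0$.

Now start a solution from $q'\Gamma'$ at the time when $q(s)=q'$. Since $\int q\,ds\le Aq_{\max}$, Duhamel's formula and Gronwall's inequality give
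$$\|C(s)-C^\Gamma(s)\|\le Aq(s)\big(\|\Gamma'-\Gamma\|+q'\big)$$
until $q=q_{\max}$. The remaining claims follow. □

By [A, equation (34)], the reference equals $\omega^2e^{2s\overline H}+O(q^2)$ at time $s$, where $q=\omega^2e^{2\alpha s}$. Also $e^{-2\alpha s}e^{2s\overline H}\to\Pi$. Lemma A.2 therefore shows that the reference endpoint tends to $\Phi(2\Pi)$ as $\omega\to0$. Note that $S(2\Pi)=T$.

## B THE DIFFUSION LIMIT

Put $\lambda=1+\eta\alpha$, $\tilde\eta=\eta/\lambda$ and $D=(I+\eta\overline H)/\lambda$. Then $D=I$ on $\mathcal T$, and its other eigenvalues lie in $[1-A\eta,\,1-a\eta]$. With $\Xi_n=\Xi(X_n)$, the normalized linear product is
$$M_n=(D+\tilde\eta\,\Xi_n)M_{n-1},\qquad M_0=I.$$

**Proposition B.1.** *Fix a small $c_0$. Consider a sequence of deterministic data $(\eta,C_0,W)$, and put $r=\operatorname{tr}C_0$. Suppose that*
$$\eta\to0,\quad r\to0,\quad C_0/r\to\widehat C,\quad\operatorname{tr}(\Pi\widehat C)>0,\quad\|W-\overline W\|\le Ar,$$
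*and that $\frac12(K-1)^2\alpha\eta\log(1/r)\to t<\infty$. Then $C_{n_*}$ converges in law to $\Phi(G_t\cdot\widehat C)$, and $2\alpha\eta n_*/\log(1/r)\to1$ in probability.*

*Proof.* Constants here may depend on $t$. Put $q_n=r\lambda^{2n}$. Fix a small $\bar q>0$, and let $\bar n$ be the first index with $q_n\ge\bar q$. Then
$$\eta\bar n\sim\frac{\log(1/r)}{2\alpha}\to\infty,\qquad(\tilde\eta\mu/9)^2\,\bar n\to t.$$

*Step 1: the linear product.* Since $\Xi_n$ is centered and independent of the past,
$$\mathbb E\|M_n\|^2\le(1+A\eta^2)\,\mathbb E\|M_{n-1}\|^2.$$
So $\mathbb E\|M_n\|^2\le A$ for $n\le\bar n$. Similarly,
$$\mathbb E\|\Pi^\perp M_n\|^2\le(1-a\eta)\,\mathbb E\|\Pi^\perp M_{n-1}\|^2+A\eta^2,$$
which gives $\mathbb E\|\Pi^\perp M_n\|^2\le A(e^{-a\eta n}+\eta)$.

Let $M_n'=(\Pi+\tilde\eta\,\Pi\Xi_n\Pi)M_{n-1}'$, with $M_0'=\Pi$. The difference $\Pi M_n-M_n'$ is a martingale. Its second moment $e_n$ satisfies
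$$e_n\le(1+A\eta^2)e_{n-1}+A\eta^2(e^{-a\eta n}+\eta),$$
so $e_{\bar n}\le A\eta$.

By (7), $M_n'$ acts in both heads as the same product of independent matrices $I+(\tilde\eta\mu/9)\xi_{kj}$. Assign time $(\tilde\eta\mu/9)^2$ to each step. This chain has zero drift, the covariance of (2), and locally uniformly vanishing jumps. Since (2) is well posed, the chain converges to it (Stroock & Varadhan, 1979, Theorem 11.2.3). Therefore
$$M_{\bar n}\Rightarrow\sum_h\iota_hG_t\iota_h^\top.\tag{8}$$

*Step 2: the nonlinear terms.* Suppose that $V_n=(D+\tilde\eta\,\Xi_n)V_{n-1}+J_n$, where $J_n$ is adapted and $\|J_n\|\le j_n$ for deterministic $j_n$. Then
$$(1+A\eta^2)^{-n}\|V_n\|+\sum_{n<i\le\bar n}j_i$$
is a nonnegative supermartingale. The maximal inequality gives
$$\Pr\Big\{\max_{n\le\bar n}\|V_n\|\ge x\Big\}\le\frac Ax\Big(\|V_0\|+\sum_{n\le\bar n}j_n\Big).\tag{9}$$

By (4), $C_n=q_nY_n(C_0/r)Y_n^\top$, where $Y_0=I$ and
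$$Y_n=(D+\tilde\eta\,\Xi_n+\tilde\eta E_n)Y_{n-1}.$$
By (5), $\|E_n\|\le Aq_{n-1}(1+\|Y_{n-1}\|^2)$.

Put $\Theta=\bar q^{-1/8}$. Define $V$ by $V_0=0$ and
$$J_n=\tilde\eta E_nY_{n-1}\,\mathbf 1\{\|Y_{n-1}\|\le\Theta\}.$$
Because $q_n$ is geometric, we may take $\sum j_n\le A\Theta^3\bar q$. Apply (9) to $M$ and to $V$. Outside an event of probability $A\bar q^{1/8}$,
$$\max_{n\le\bar n}\|M_n\|\le\Theta-1,\qquad\max_{n\le\bar n}\|V_n\|\le\bar q^{1/2}.$$
On this event, induction gives $Y_n=M_n+V_n$ for all $n\le\bar n$. It also gives $\operatorname{tr}C_n\le2\bar q^{3/4}$, so Stage 2 has not yet stopped.

*Step 3: the endpoint.* Take the limit along the sequence, and then let $\bar q\to0$. By (8) and Step 2, $z(C_{\bar n})/\bar q$ is tight in $(0,\infty)$, and
$$C_{\bar n}/z(C_{\bar n})\Rightarrow G_t\cdot\widehat C.$$
For fixed $\bar q$, the remaining flow time in Lemma A.2 is bounded, up to an event of small probability. The increments of (4) equal $\eta$ times the mean field, plus $\eta$ times a bounded martingale difference, plus $O(\eta^2+\eta r)$. By Doob's and Gronwall's inequalities, SGD follows the mean flow uniformly in probability over that time. The crossing is transversal, so the stopping points converge as well. Lemma A.2 now gives both claims. □

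The proposition holds along every deterministic sequence. It therefore also applies to random starting data that satisfy its limits in law and are independent of the later samples.

## C ARBITRARILY SMALL INITIALIZATION

Put $n_0=\lceil\eta^{-3/2}\rceil$ and $L=\eta n_0$.

**Lemma C.1 (Return to the top space).** *Let $Y$ have columns in $\mathcal V$, with $\|Y\|=1$. With probability $1-o(1)$ as $\eta\to0$, uniformly in $Y$,*
$$\|\Pi M_{n_0}Y\|\ge\eta^{0.6},\qquad\|\Pi^\perp M_{n_0}Y\|\le o(1)\,\|\Pi M_{n_0}Y\|.$$

*Proof.* Put $p=\|\Pi Y\|$. The terms in
$$M_nY=D^nY+\tilde\eta\sum_{i\le n}D^{n-i}\,\Xi_iM_{i-1}Y\tag{10}$$
are orthogonal in $L^2$. Thus $e_n=\mathbb E\|M_nY-D^nY\|^2$ satisfies
$$e_n\le A\eta^2\sum_{i<n}\big(p^2+e^{-a\eta i}+e_i\big).$$
Since $\eta^2n_0\le2\sqrt\eta$, we get $e_n\le A(\sqrt\eta\,p^2+\eta)$ for $n\le n_0$.

If $p\ge\eta^{0.4}$, then $M_{n_0}Y=\Pi Y+o(p)$ in probability, and both claims follow.

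Suppose instead that $p<\eta^{0.4}$. Then $\mathbb E\|M_iY\|^2\le A\eta^{0.8}+e^{-a\eta i}$. Projecting (10) by $\Pi^\perp$ gives
$$\mathbb E\|\Pi^\perp M_{n_0}Y\|^2\le A\eta^{1.8}.$$
Projecting it by $\Pi$ gives
$$\Pi M_{n_0}Y=\Pi Y+Q+Q',\qquad Q=\tilde\eta\sum_{i\le n_0}\Pi\,\Xi_iD^{i-1}\Pi^\perp Y,$$
where $\mathbb E\|Q'\|^2\le A\eta^2n_0(p^2+\eta)\le A\eta^{1.3}$.

The summands of $Q$ are independent, centered and bounded by $A\eta$. For $i\le1/\eta$, the matrix $D^{i-1}\Pi^\perp Y$ has norm at least $a$ and columns in $\mathcal V\cap\mathcal T^\perp$. Lemma A.1 shows that some entry of $Q$ has variance at least $a\eta$. The Berry–Esseen theorem for that entry gives
$$\Pr\{\|\Pi Y+Q\|\le2\eta^{0.6}\}\le A(\eta^{0.1}+\eta^{0.5}).$$
In probability, $Q'$ is $O(\eta^{0.65})$ and $\Pi^\perp M_{n_0}Y$ is $O(\eta^{0.9})$. This completes the proof. □

**Lemma C.2 (The final window).** *Fix $t>0$, and define $r$ by $\frac12(K-1)^2\alpha\eta\log(1/r)=t$. Let $\eta\to0$ and $\tau\to\infty$, with arbitrary widths. There is a stopping time $n_1$ such that, with probability tending to one,*
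$$n_1<n_*,\qquad r\le\operatorname{tr}C_{n_1}\le re^{AL},\qquad\operatorname{tr}(\Pi C_{n_1})\ge(1-o(1))\operatorname{tr}C_{n_1}.$$

*Proof.* The variables $\operatorname{tr}C_0/\omega^2$ and $\operatorname{tr}(\Pi C_0)/\omega^2$ are normalized chi-squares, tight in $(0,\infty)$ uniformly in $m$. Also $\omega^2/r\to0$. We may thus condition on initial data with $\operatorname{tr}C_0/r\to0$ and with $\operatorname{tr}C_0/\operatorname{tr}(\Pi C_0)$ bounded. By (F1), $\|W^1-\overline W\|\le A\operatorname{tr}C_0$.

Write $C_n=F_nF_n^\top$, where $F_0=C_0^{1/2}$ and $F_n=(I+\eta H_n)F_{n-1}$. Split the run into blocks of $n_0$ steps. Using the orthogonal projections onto $\mathcal V$ and $\mathcal N$, define
$$x_i=\|\Pi_{\mathcal V}F_{in_0}\|,\qquad\tilde x_i=\|\Pi_{\mathcal N}F_{in_0}\|+\|F_0\|,\qquad\rho_i=\tilde x_i/x_i.$$
Put $\Theta=\exp(\eta^{-3/4})$. Let $i_*$ be the first $i$ with $x_i^2\ge r$ or $\rho_i>\Theta$.

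*One block.* Suppose that $\rho_i\le\Theta$ and $x_i^2\le re^{AL}$. By (5), the state at the end of the block differs from $\lambda^{n_0}M_{n_0}F_{in_0}$ by at most $\Upsilon x_i^3$, where $\Upsilon=e^{AL}\Theta^3$. Here $M_{n_0}$ is formed from that block's samples. Note that $\Upsilon x_i^2\le e^{-a/\eta}$.

The product $\lambda^{n_0}M_{n_0}$ preserves $\mathcal V$ and fixes $\mathcal N$ pointwise. Hence
$$e^{-AL}\le x_{i+1}/x_i\le e^{AL},\qquad\tilde x_{i+1}\le\tilde x_i+\Upsilon x_i^3.\tag{11}$$
By Lemma C.1, $x_{i+1}/x_i\ge e^{\alpha L/2}$ with conditional probability $1-o(1)$. Put $\vartheta=4/(\alpha L)$, which tends to zero. For small $\eta$, on $\{i<i_*\}$,
$$\mathbb E_i\big[(x_i/x_{i+1})^\vartheta\big]\le1,\qquad\mathbb E_i\big[x_{i+1}^{2\vartheta}\big]\ge2x_i^{2\vartheta},\tag{12}$$
where $\mathbb E_i$ conditions on the first $i$ blocks.

*All blocks.* Sum the second inequality of (12) up to $i_*\wedge n$, and let $n\to\infty$. Since $x_{i_*\wedge n}^2\le re^{AL}$, we get
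$$\mathbb E\sum_{i<i_*}x_i^{2\vartheta}\le Ar^\vartheta.$$
For $i<i_*$ we have $x_i\ge\|F_0\|/\Theta$, so $i_*<\infty$ almost surely. Moreover, $\Psi=\sum_{i<i_*}(\Upsilon x_i^2)^\vartheta$ satisfies
$$\mathbb E\Psi\le A(\Upsilon r)^\vartheta\le Ae^{-a/\sqrt\eta}\to0.$$

By (11), $\rho_{i+1}\le(x_i/x_{i+1})(\rho_i+\Upsilon x_i^2)$. Subadditivity of the power $\vartheta$, the first inequality of (12), and Fatou's lemma give
$$\mathbb E\rho_{i_*}^\vartheta\le\rho_0^\vartheta+\mathbb E\Psi=O(1).$$
Since $\Theta^\vartheta\to\infty$, the event $\rho_{i_*}>\Theta$ has vanishing probability. On its complement, $x_{i_*}\ge\sqrt r>x_i$ for all $i<i_*$. Summing (11) then gives
$$\rho_{i_*}\le\frac{2\|F_0\|}{\sqrt r}+\Psi^{1/\vartheta}\to0\quad\text{in probability.}$$

*The last block.* Take $n_1=(i_*+1)n_0$, and apply Lemma C.1 once more. With probability $1-o(1)$, the $\mathcal T$-component of $F_{n_1}$ has norm at least $e^{\alpha L/2}x_{i_*}$, and all other components are negligible relative to it. Up to $n_1$ we have $\operatorname{tr}C_n\le e^{AL}\Theta^2r\to0$, so Stage 2 has not stopped. □

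**Corollary C.3.** *Fix a small $c_0$, and let $\eta,\omega\to0$.*

*(a) If $\tau\to t<\infty$ and $m\to m_\infty\in\mathbb N\cup\{\infty\}$, then $C_{n_*}\Rightarrow\Phi(G_t\cdot\Gamma_0)$ for some $\Gamma_0\in\mathcal K$ independent of $G$. The matrix $S(G_t\cdot\Gamma_0)$ has the law of $S_{m_\infty,t}$.*

*(b) If $\tau\to\infty$, then for each fixed $t>0$ there is a subsequence along which $C_{n_*}\Rightarrow\Phi(G_t\cdot\Gamma_0)$, for some $\Gamma_0\in\mathcal K$ independent of $G$.*

*Proof.* For (a), apply (F1) and Proposition B.1, noting that $\sum_h\iota_h^\top C_0\iota_h$ has the law of $2\omega^2\Sigma_m$. For (b), pass to a subsequence along which $C_{n_1}/\operatorname{tr}C_{n_1}$ converges in law, and apply Proposition B.1 from time $n_1$. Its clock tends to $t$ because $\eta L\to0$. □

## D THE LIMITING DIFFUSION

For nonzero $\Sigma\succeq0$ on $\mathbf 1^\perp$, let $S_t^\Sigma$ be $G_t\Sigma G_t^\top$ rescaled to have trace $K-1$. Call $g\in\mathbf 1^\perp$ *$\kappa$-spread* if
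$$\|g\|^2=K-1,\qquad|g_k|\ge\kappa,\qquad|g_k-g_j|\ge\kappa\quad\text{for all }k\ne j.$$

**Lemma D.1.**

*(a) As $\varepsilon\to0$, $\;\sup_{m,\,t\ge0}\Pr\{|\operatorname{gap}(S_{m,t})|\le\varepsilon\}\to0$.*

*(b) For each $\delta>0$ there is $\kappa>0$ with the following property. For each $\varepsilon>0$ there is $t_0$ such that, for all $t\ge t_0$ and all $\Sigma$, with probability at least $1-\delta$ some $\kappa$-spread $g$ satisfies $\|S_t^\Sigma-gg^\top\|\le\varepsilon$.*

*Proof. A density.* The operators $\xi_{kj}$ are traceless, and they span the traceless symmetric operators on $\mathbf 1^\perp$. Indeed, if such an operator $Q$ is orthogonal to all of them, then $Q_{kk}=Q_{kj}$ for all $k,j$. Its rows sum to zero, so $Q=0$.

The average of $\xi_{kj}^2$ commutes with all permutations, which act irreducibly on $\mathbf 1^\perp$. It therefore equals $\sigma^2I$ for some $\sigma$. Hence $\widetilde G_t=e^{\sigma^2t/2}G_t$ solves the Stratonovich version of (2) in $SL_{K-1}(\mathbb R)$. Traceless symmetric matrices and their brackets span the Lie algebra of this group. By Hörmander's theorem (1967), $\widetilde G_t$ has a density for every $t>0$.

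*Anti-concentration.* Let $Q\ne0$ be symmetric. The polynomial $G\mapsto\operatorname{tr}(QG\Sigma G^\top)$ is not identically zero on the group, because a rescaling of $G\Sigma G^\top$ can approach any rank-one projection. Thus $\operatorname{tr}(QS_t^\Sigma)\ne0$ almost surely for $t>0$. The pairs with $\|Q\|=\operatorname{tr}\Sigma=1$ form a compact set. Compactness at $t=1$, followed by conditioning on the path up to time $t-1$, gives
$$\lim_{\varepsilon\to0}\;\sup_{t\ge1,\;\Sigma,\;\|Q\|=1}\Pr\{|\operatorname{tr}(QS_t^\Sigma)|\le\varepsilon\}=0.\tag{13}$$
This proves (a) for $t\ge1$.

On the compact set $(\mathbb N\cup\{\infty\})\times[0,1]$, the law of $S_{m,t}$ is weakly continuous, and its gap has no atom at zero. For $t=0$ and finite $m$, this holds because a nonzero polynomial in Gaussian variables is almost surely nonzero. For $(m,t)=(\infty,0)$, the gap equals one. The portmanteau theorem completes (a).

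*Collapse.* We use the theorem of Gol'dsheid & Margulis (1989): i.i.d. matrices in a real special linear group have distinct Lyapunov exponents if their log-norm is integrable and their support generates a Zariski-dense subgroup. The unit-time increments of $\widetilde G$ qualify, since they have a density and finite moments. So the top two singular values of $G_n$ satisfy $\sigma_2/\sigma_1\to0$ almost surely.

For $t\ge n+1$, write $S_t^\Sigma\propto G'S'G'^\top$. Here $S'=S_{t-n}^\Sigma$, and $G'$ is an independent copy of $G_n$. Let $v$ be a top right singular vector of $G'$. The ratio of the second eigenvalue of $S_t^\Sigma$ to the first is at most
$$\frac{\sigma_2(G')^2}{\sigma_1(G')^2}\cdot\frac{K-1}{v^\top S'v}.$$
By (13) with $Q=vv^\top$, this tends to zero in probability as $n\to\infty$, uniformly in $\Sigma$ and in $t\ge n+1$.

Finally, (13) gives a $\kappa$, depending on $\delta$ but not on $t\ge1$ or $\Sigma$, for which the following has probability at least $1-\delta/2$: all the numbers $e_k^\top S_t^\Sigma e_k$ and $(e_k-e_j)^\top S_t^\Sigma(e_k-e_j)$ exceed $2\kappa^2$. Any sufficiently close rank-one approximation with trace $K-1$ is then $\kappa$-spread. □

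**Proof of Theorem 4.4.** Put $J_\varphi=\left(\begin{smallmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{smallmatrix}\right)$. In the plane $\mathbf 1^\perp$, the vectors $Te_k$ have length $\sqrt{2/3}$ and are $120^\circ$ apart. Each $e_k-e_j$ has length $\sqrt2$ and makes an angle of $\pm30^\circ$ with $Te_k$. It follows that $\xi_{kj}=J_\varphi/\sqrt3$, where $\varphi$ runs through six equally spaced angles. Thus
$$B_t=(B_t^1J_0+B_t^2J_{\pi/2})/\sqrt6$$
for independent standard Brownian motions $B^1,B^2$.

Positive definite $2\times2$ matrices modulo scaling form the hyperbolic plane, with $e^{xJ_\varphi}$ at distance $|x|$ from $I$. Reversing the order of the increments shows that $\widetilde G_t$ has the law of $\widehat G_t$, where $d\widehat G=\widehat G\circ dB$. The process $\widehat G\widehat G^\top$ is the stochastic development of $(2/\sqrt6)(B^1,B^2)$. It is therefore Brownian motion with generator $\frac13\Delta_{\mathbb H^2}$.

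Write $S=I+\varrho J_\psi$. Then $(\varrho,\psi)$ are polar coordinates in the Klein disc, and
$$S_{kk}-S_{kj}=1+\frac{2\varrho}{\sqrt3}\cos(\psi-\varphi).$$
The six positivity conditions define a regular hexagon with Euclidean inradius $\sqrt3/2$. Its vertices lie on the unit circle, so it is ideal and has hyperbolic area $4\pi$. This proves the formula for $p_\infty$.

By the spectral formula for the hyperbolic plane (Chavel, 1984, Chapter X), the kernel of $e^{s\Delta_{\mathbb H^2}}$ is at most
$$\frac1{2\pi}\int_0^\infty e^{-(1/4+x^2)s}\,x\tanh(\pi x)\,dx\le\frac{e^{-s/4}}{4\pi s}.$$
For finite $m$, the matrix $\Sigma_m$ is almost surely positive definite and has a rotation-invariant law. The density of $S_{m,t}$ is therefore an average of circular means of this kernel at $s=t/3$, and it obeys the same bound. Multiplying by the area $4\pi$ finishes the proof. □

## E READOUT GEOMETRY AFTER COLLAPSE

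### E.1 Endpoint margins

Suppose that $P_h=2hc_0\left(\begin{smallmatrix}0&S_h\\0&0\end{smallmatrix}\right)$. On a conflict, the context coefficient of $Z_h$ is
$$\tfrac13+\psi\big(2hyc_0(S_h)_{kk}\big)+\psi\big(-2hyc_0(S_h)_{kj}\big),\qquad\psi(x)=\frac{e^x}{e^x+2}.$$
The two signal tokens have equal coefficients, and the three coefficients sum to $3$. Since $\psi'(0)=2/9$,
$$Z_h=u+\frac{4hyc_0}{9}\big((S_h)_{kk}-(S_h)_{kj}\big)\Big(c_k-\frac{y\Delta}2\Big)+O(c_0^2).\tag{14}$$
The features are Lipschitz in the scores, and $\langle v_\Sigma,\Delta\rangle=0$. At the state $\Phi(\Gamma)$ with readouts $\overline W$, each conflict therefore has
$$yf(X)=\frac{4\mu c_0}9\,(S_{kk}-S_{kj})+O(c_0^2),\qquad S=S(\Gamma).\tag{15}$$
Each consistent type has $yf(X)=5\mu+2b+O(c_0)>0$.

Call an endpoint *$(\varepsilon,\kappa)$-collapsed* if $c_0\le\varepsilon$, $\|W^1-\overline W\|\le\varepsilon c_0$, and (3) holds with $\varepsilon$ in place of $\delta$ for a $\kappa$-spread $g$.

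**Lemma E.1.** *For each $\kappa>0$ there is $\varepsilon>0$ such that every $(\varepsilon,\kappa)$-collapsed endpoint satisfies Theorem 4.2(ii)–(iv).*

The rest of this appendix proves the lemma. For any readouts $W$, put $w_\nu=\nu_+w_++\nu_-w_-$. By (14), each conflict satisfies
$$\langle W,\phi_X\rangle=y\langle w_+-w_-,u\rangle+\frac{4c_0}9\,g_k(g_k-g_j)\Big\langle w_\nu,\;c_k-\frac{y\Delta}2\Big\rangle+O(\varepsilon c_0\|W\|).\tag{16}$$

*Part (ii).* Both conflict gates are active at the endpoint. By (16),
$$yf(X)=\frac{4\mu c_0}9\,g_k(g_k-g_j)+O(\varepsilon c_0).$$
The pairing of $\phi_X$ with $(c_\Sigma,c_\Sigma)$ has the same expansion without the factor $\mu$. Each pair of coordinates with a common sign has one ordering for which $g_k(g_k-g_j)\le-\kappa^2$. If $K_\pm$ count the positive and negative coordinates, the number of such pairs is
$$\binom{K_+}2+\binom{K_-}2\ge\Big\lfloor\frac{(K-1)^2}4\Big\rfloor\ge\frac{K(K-1)}6.$$
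For small $\varepsilon$, both labels of that ordering are misclassified.

### E.2 The readout rate

Define
$$s_k=\frac{4c_0}9\langle w_\nu,c_k\rangle,\qquad\pi_k=s_kg_k,\qquad\text{so that}\quad\|s\|\le\frac{4c_0}9\|W\|.$$
Suppose that $\langle W,\phi_X\rangle\ge1$ on all conflicts. Adding (16) over the four conflicts with indices $\{k,j\}$ gives
$$(\pi_k-\pi_j)(g_k-g_j)\ge2-O(\varepsilon c_0\|W\|).\tag{17}$$
We claim that, for small $\varepsilon$,
$$\|W\|^2>\frac{K^5}{3200c_0^2}.\tag{18}$$

If (18) fails, the right side of (17) is at least one. Since $\|g\|^2=K-1$, some $n\ge3K/4$ coordinates of $g$ lie in $[-2,2]$, and $n\ge3$. Number them in increasing order. By Cauchy–Schwarz, for $i<j\le n$,
$$\pi_j-\pi_i\ge\sum_{l=i}^{j-1}\frac1{g_{l+1}-g_l}\ge\frac{(j-i)^2}4.$$
Therefore
$$4n\|s\|^2\ge n\sum_{i\le n}\pi_i^2\ge\sum_{i<j\le n}(\pi_j-\pi_i)^2\ge\frac{n^2(n^2-1)(2n^2-3)}{960}\ge\frac{n^6}{960}.$$
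This yields $c_0^2\|W\|^2\ge\frac{81}{16}\left(\frac34\right)^5K^5/3840>K^5/3200$, a contradiction.

*Part (iii).* Suppose that $R_3(t)\le\Lambda/t$ for all $t\ge t_1$. Then $yf(X)\ge\log t-O(1)$ for every type. Whenever $yf(X)>0$, the gate of head $y$ is active, so $\langle W,\phi_X\rangle\ge yf(X)$. By (18),
$$\|W(t)\|\ge\big(\log t-O(1)\big)\sqrt{K^5/(3200c_0^2)}.$$

Every trajectory satisfies $\dot R_3=-\|\dot W\|^2$ almost everywhere, because a gate argument has zero derivative almost everywhere on its zero set. Integration by parts gives
$$\int_{t_1}^tx\,\|\dot W(x)\|^2\,dx\le\Lambda+\Lambda\log(t/t_1).$$
By Cauchy–Schwarz against $dx/x$, we get $\|W(t)\|\le\sqrt\Lambda\,\log t+O(1)$. Comparing the two bounds shows that $\Lambda\ge K^5/(3200c_0^2)$.

### E.3 Failure of permanent activation

Let $K=3$. If part (iv) fails for arbitrarily small $\varepsilon$, take a sequence of counterexamples with $\varepsilon\to0$ along which $g$ and $\nu$ converge. After relabeling, and possibly replacing $g$ by $-g$, the limit satisfies $g_1<0<g_2<g_3$. Let $s^*$ be the unique minimizer of $\|s\|^2$ subject to
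$$(\pi_{k+1}-\pi_k)(g_{k+1}-g_k)\ge2\quad(k=1,2),\qquad\pi_k=s_kg_k.\tag{19}$$

*The middle weight is negative.* Adding a constant to all $\pi_k$ preserves (19), so the minimizer satisfies $\sum_k\pi_k/g_k^2=0$. Suppose that $\pi_2\ge0$. Then $\pi_3\ge2/(g_3-g_2)$, and hence $\pi_1<0$. The first constraint must be tight, since otherwise $\pi_1$ could move toward zero. Thus $\pi_1\ge-2/(g_2-g_1)$. But $|g_1|=g_2+g_3>g_3$ and $g_2-g_1>g_3-g_2$, which makes $\sum_k\pi_k/g_k^2$ positive. This contradiction shows that $s_2^*<0$.

*An upper bound on the max-margin norm.* Take the values $\pi_k$ belonging to $s^*$, and choose offsets $\chi_k$ with
$$\chi_k-\chi_{k+1}=\tfrac12(\pi_k+\pi_{k+1})(g_{k+1}-g_k).$$
This is the usual construction of a convex potential from increasing slopes. Telescoping and (19) give
$$\chi_k-\chi_j+\pi_k(g_k-g_j)\ge1\qquad\text{for all }k\ne j.$$
Consider the readouts
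$$w_h=\frac9{4c_0}\sum_ks_k^*c_k+\frac h2\sum_k(\chi_k+\chi)v_k.$$
By (16), their conflict margins are at least $1-o(1)$. Their consistent margins are $\chi_k+\chi_j+2\chi+O(\|s^*\|)+o(1)$, which exceed one for a large fixed $\chi$. The features are therefore separable, and
$$\limsup\;\|(4c_0/9)\,\theta_{\rm mm}\|^2\le2\|s^*\|^2.\tag{20}$$

*Identification of the limit.* Let $(V_+,V_-)$ be a subsequential limit of $(4c_0/9)\theta_{\rm mm}$. Multiplying the conflict constraints by $c_0$ and passing to the limit gives
$$\langle V_+-V_-,\;yc_k+v_k-v_j\rangle\ge0.$$
The four expressions belonging to a pair $\{k,j\}$ sum to zero, so all of them vanish. Hence $V_+$ and $V_-$ have the same context coordinates $s$. By (17), $s$ satisfies (19). Uniqueness of $s^*$ and (20) now force
$$V_+=V_-=\sum_ks_k^*c_k.$$

Far along the sequence, the positive-head part of $\theta_{\rm mm}$ thus has negative inner product with $Z_+(X)$ for each type with context $c_2$. If all gates stayed active, Stage 3 would eventually be linear logistic flow. By (F3), the corresponding gate arguments would tend to $-\infty$. This contradiction proves part (iv) and Lemma E.1. □

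## F CONSTANT SELECTION AND PROOF ASSEMBLY

**Proof of Theorem 4.2.** Given $\delta$, take $\kappa$ from Lemma D.1(b) with failure probability $\delta/2$. Then take $\varepsilon\le\delta$ from Lemma E.1.

If $0\preceq S_h\preceq S$ and $\|S-gg^\top\|\le\varepsilon'\le1$, then $\|S_h-\nu_hgg^\top\|\le A\sqrt{\varepsilon'}$, where $\nu_h=\operatorname{tr}S_h/(K-1)$. By Lemmas A.2 and D.1(b), we can therefore choose $c_\delta$ and $\tau_\delta$ with the following property. For all $c_0\le c_\delta$, $t\ge\tau_\delta$ and $\Gamma_0\in\mathcal K$, the state $\Phi(G_t\cdot\Gamma_0)$ with readouts $\overline W$ is $(\varepsilon/2,\kappa)$-collapsed with probability at least $1-\delta/2$.

Fix such a $c_0$. If no $\eta_0$ worked, there would be counterexamples with $\eta\to0$ and $\tau\ge\tau_\delta$, and hence $\omega\to0$. Along a subsequence, $m$ and $\tau$ converge, possibly to infinity. Apply Corollary C.3, taking $t=\tau_\delta$ in case (b). Since $W^1\to\overline W$ in probability, the actual endpoint is $(\varepsilon,\kappa)$-collapsed with probability at least $1-\delta/2-o(1)$. Lemma E.1 gives a contradiction. □

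**Proof of Theorem 4.1.** The limit $p_m(t)\to1$ follows from $\operatorname{gap}(T)=1$. Every $\kappa$-spread $g$ has $\operatorname{gap}(gg^\top)\le-\kappa^2$, so Lemma D.1(b) gives $\sup_mp_m(t)\to0$.

By (15), near $\Phi(\Gamma)$ the sign of $\operatorname{gap}(S(\Gamma))$ decides success, unless this gap has absolute value at most $Ac_0$. Use Lemma D.1(a) to choose $c_\delta$ so that this exception has probability at most $\delta/2$ for all $(m,t)$. Decrease $c_\delta$ so that Theorem 4.2 also applies with $\delta/2$.

Fix $c_0\le c_\delta$. Take any sequence with $\eta,\omega\to0$, and pass to a subsequence along which $m$ and $\tau$ converge. If $\tau$ stays bounded, Corollary C.3(a) bounds the difference in the theorem by $\delta/2+o(1)$. If $\tau\to\infty$, the success probability is eventually at most $\delta/2$, and $p_m(\tau)\to0$. No sequence of counterexamples exists, which proves the uniform statement. □

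**Proof of Theorem 4.3.** Take $c_0$ small enough for (F2) and Lemma A.2, and small enough that (15) is positive at $\Gamma=2\Pi$. The reference endpoint tends to $\Phi(2\Pi)$. Hence there is an open neighborhood $\mathcal O$ of $\Phi(2\Pi)$ on which the endpoint succeeds and (F2) applies, provided $\omega$ and $\|W^1-\overline W\|$ are small.

By continuity of $\Phi$, there is $\varrho\in(0,1/2)$ such that
$$\|C_0/\omega^2-I\|\le\varrho\quad\Longrightarrow\quad\Phi(I\cdot C_0)\in\mathcal O.$$
Gaussian concentration gives the condition on the left with probability at least $1-\delta/2$ when $m\ge A_0\log(2/\delta)$.

The normalized starting points satisfying this condition form a compact set. Also, $\tau,\omega\to0$ forces $\eta\to0$. By (F1), Proposition B.1 with $t=0$ applies uniformly over this set. For small $\tau_0$ and $\omega_0$, it gives, with conditional probability at least $1-\delta/2$,
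$$C_{n_*}\in\mathcal O,\qquad n_*\le\frac{2\log(1/\omega)}{\alpha\eta}=\frac{2(K-1)^2\log^2(1/\omega)}{\tau}.$$
This proves the theorem. □
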